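# Optimal twirling circuits for classical shadows with noisy entangling gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise limits the gain from random brickwork twirling in classical shadows and caps its optimal depth. We ask what the best circuit achieves. The task is to estimate Pauli operators with a known support of $k$ qudits of prime dimension $q$, using single-copy measurements without clean ancillas or qudit reuse. Depolarizing noise follows each two-qudit gate, while idling, single-qudit gates and readout are ideal. Allowing any connectivity, depth, adaptivity and post-processing, we i) determine the optimal sample complexity over Clifford circuits, up to a universal constant, for every two-qudit damping parameter $\lambda$. For qubits it scales as $b^k$ with $b=\min\{3,\sqrt3/\lambda,3/(2\lambda^2)\}$, attained in turn by local, Bell and GHZ measurements. We ii) do the same for single-site damping $f$ with $f^4\ge1-q^{-2}$, where $b=3/[f^2(1+f^2)]$ for qubits. For circuits confined to the support, we show that iii) the optimal Clifford depth diverges with $k$ in the interior of the GHZ regime, and iv) under weak two-qudit noise, non-Clifford gates lower $b$ by at most a relative amount $O((1-\lambda)^3)$.

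---

**Introduction.** Classical shadows estimate properties of an unknown state from randomized measurements [1]. With single-qubit twirling, a Pauli operator of weight $k$ costs about $3^k$ samples. Random brickwork circuits of depth $\sim\ln k$ lower the base from $3$ to $2$ for contiguous operators [2].

Rozon, Bao and Agarwal [3] studied how noise changes this picture. With single-site damping $f$ between the layers, they report a base that climbs from $2$ back to $3$ as $f$ falls to $0.9153$. They also find that the optimal depth has a bound $t_{\max}$ independent of $k$, equal to $3$ at $f=0.99$. They expect both a threshold and a depth bound to persist in other architectures. Related depth trade-offs appear in Refs. [4,5]. Kannan, Putterman and Cotler [6] prove a sample lower bound for noisy brickwork shadows, and beat it by first encoding the state in an error-correcting code.

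Without noise, designed circuits outperform random ones. Ippoliti [7] showed that Bell and GHZ measurements reach the bases $\sqrt3$ and $3/2$, and left their performance under realistic constraints open. Chen, Gong and Ye [8] proved that $3/2$ is optimal among all single-copy measurements. When a Clifford circuit is placed between two layers of local twirling, the optimal base is $9/5$ [9,10], and Ref. [10] asks how gates and shots should be balanced in that architecture under gate noise. To our knowledge, the optimum over all circuit layouts was not known in the presence of gate noise.

Here we find this optimum for Clifford circuits, and nearly find it for arbitrary gates at weak noise. The optimal measurements are the ones introduced in Ref. [7]. Our contribution is the matching lower bound.

We attach the noise to the entangling gates. In a periodic brickwork circuit every qudit meets a gate in every layer, so this reproduces the depolarizing model of Ref. [3], apart from an initial noise layer that we account for below.

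**Shadow norm in the presence of gate noise.** Let $\rho$ be a state of $n$ qudits of prime dimension $q$. Fix a set $A$ of $k$ sites, and let $\mathcal P_A$ be the $(q^2-1)^k$ Pauli operators with support exactly $A$. A learner who knows $A$ measures $N$ copies of $\rho$, one at a time, and is then given $P\in\mathcal P_A$. For every $\rho$ and $P$, the learner must estimate $\operatorname{Tr}(\rho P)$ to accuracy $\epsilon\le1/12$ with probability at least $2/3$.

A measurement is a circuit of one- and two-qudit gates on the $n$ qudits, followed by computational-basis readout. Each two-qudit gate is followed by

$$
\mathcal E=\mathcal D^{(2)}_\lambda\circ(\mathcal D_f\otimes\mathcal D_f),\qquad 0<\lambda,f\le1. \tag{1}
$$

Here $\mathcal D^{(2)}_\lambda$ multiplies every non-identity two-qudit Pauli operator by $\lambda$, and $\mathcal D_f$ multiplies every non-identity single-qudit Pauli operator by $f$. The noise is known, and all other operations are ideal.

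The circuit may be random and may depend on earlier results. A qudit may be read out early and its outcome used to choose later gates, but that qudit is not used again. Depth counts layers of two-qudit gates. Throughout, we write

$$
x=f^2,\qquad y=\lambda^2,\qquad u=1+(q-1)x,\qquad \kappa=1-q^{-2}.
$$

A fixed circuit $C$ with noisy channel $\Lambda$ has measurement operators $M_o=\Lambda^\dagger(|o\rangle\langle o|)$. Define

$$
K(C)=\max_o\sum_{P\in\mathcal P_A}|\operatorname{Tr}(M_oP)|^2. \tag{2}
$$

This quantity controls the sample complexity. The following is a version of the characterization in Ref. [8], proved in Appendix B for completeness.

**Proposition 1.** *If every allowed circuit has $K(C)\le K$, then every learner needs*

$$
N\ge\frac{(q^2-1)^k}{162\,\epsilon^2K}.
$$

*Conversely, precede a Clifford circuit $C$ with $K(C)>0$ by random single-qudit Clifford gates. Then every $P\in\mathcal P_A$ has an unbiased estimator with state-independent second moment $\|P\|^2_{\rm sh}=(q^2-1)^k/K(C)$, so $\lceil3\|P\|^2_{\rm sh}/\epsilon^2\rceil$ copies suffice.*

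The usual median-of-means argument estimates all of $\mathcal P_A$ at once with an extra factor $O(k\ln q)$.

**Noise thresholds.** Our main result bounds $K$ for all Clifford circuits, including those that act on qudits outside $A$.

**Theorem 1.** *Let*

$$
g_-=\max\Big\{q-1,\ \sqrt{y(u^2-1)},\ xyu\Big\},\qquad
g_+=\max\Big\{q-1,\ u\sqrt{\kappa y},\ xyu\Big\}.
$$

*For all $n\ge k\ge1$, the supremum over Clifford circuits of any depth and connectivity satisfies*

$$
\tfrac12\,g_-^k\le\sup_CK(C)\le g_+^k.
$$

*The two rates coincide if $f=1$ or if $x^2y\ge\kappa$. In these cases the optimal sample complexity over Clifford circuits is $\Theta(b^k/\epsilon^2)$, with universal constants and $b=(q^2-1)/g_+$.*

For two-qudit depolarizing noise ($f=1$), this gives the whole phase diagram:

$$
b=\begin{cases}
q+1, & \lambda^2\le\dfrac{q-1}{q+1} & \text{(local measurements)},\\[2mm]
\dfrac{\sqrt{q^2-1}}{\lambda}, & \dfrac{q-1}{q+1}\le\lambda^2\le\kappa & \text{(Bell pairs)},\\[2mm]
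\dfrac{q^2-1}{q\lambda^2}, & \lambda^2\ge\kappa & \text{(one GHZ block)}.
\end{cases} \tag{3}
$$

In particular, blocks of intermediate size never improve the base. For single-site noise ($\lambda=1$), one GHZ block is optimal whenever $f^4\ge\kappa$, and then

$$
b=\frac{q^2-1}{f^2[1+(q-1)f^2]}. \tag{4}
$$

| $q$ | $\lambda$: local to Bell | $\lambda$: Bell to GHZ | Eq. (4) holds for $f$ above |
|---|---|---|---|
| 2 | 0.5774 | 0.8660 | 0.9306 |
| 3 | 0.7071 | 0.9428 | 0.9710 |
| 5 | 0.8165 | 0.9798 | 0.9898 |
| 7 | 0.8660 | 0.9897 | 0.9949 |

*Table I. The two thresholds in Eq. (3) and the sufficient condition for Eq. (4), rounded to four digits.*

When $A$ is an interval, the optimal circuits need only nearest-neighbor gates, so higher connectivity does not improve the base. If the location of the interval is unknown, shifting the blocks at random, as in Ref. [9], costs at most a factor $k$.

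To compare with Ref. [3], add its initial noise layer, which multiplies $K(C)$ by $f^{2k}$. For qubits Eq. (4) becomes $3/[f^4(1+f^2)]$. This equals $1.577$ at $f=0.99$, where the reported brickwork base exceeds $2$. The lower bound also covers gates drawn independently from 2-designs (Appendix B), and hence the ensembles of Ref. [3] with any post-processing.

The proof follows Pauli operators backward from the readout. Each resulting path splits into connected clusters, and a cluster covering $m$ sites passes through at least $m-1$ noisy gates. A path can therefore avoid noise by having many clusters. We show that every new cluster costs a factor $\kappa$ in the weighted fraction of paths with full support. For $f=1$, a cluster saves one factor $y$ and costs one factor $\kappa$, which explains the threshold $y=\kappa$. Appendices C and D give the details.

**No bound on the optimal depth.** As in the computation of $t_{\max}$ in Ref. [3], we now take $n=k$. Put $\ell=2t$ for nearest-neighbor circuits of depth $t$ on a chain, and $\ell=2^t$ for unrestricted connectivity.

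**Theorem 2.** *Let $n=k$ and $x^2y>\kappa$, and put $g=xyu$. Every Clifford circuit of depth at most $t$, where $t\ge1$, satisfies*

$$
K(C)\le g^k\left(\frac{\kappa}{x^2y}\right)^{k/\ell}.
$$

*If $\ell$ divides $k$, some such circuit has $K(C)\ge g^k[(q-1)/g]^{k/\ell}$.*

At fixed noise in this regime, depth $t$ therefore costs a factor $e^{\Theta(k/\ell)}$ in samples, up to constants. The depth needed to come within a constant factor of the optimum is $\Theta(k)$ on a chain and $\log_2k+O(1)$ with unrestricted connectivity.

Thus the depth bound found for brickwork circuits does not extend to all architectures when idling is noiseless. In the GHZ circuit the depth grows with $k$, but there is still less than one noisy gate per qudit.

**Beyond Clifford gates.** For general gates Pauli paths interfere, and the cluster argument no longer applies. A different argument shows that interference gains very little under weak two-qudit noise.

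**Theorem 3.** *Let $n=k$ and $0<\varphi<\pi/2$. Every circuit of arbitrary one- and two-qudit unitary gates, of any depth and connectivity, satisfies*

$$
K(C)\le(q\theta)^k,\qquad
\theta=\max\left\{(xy)^{\cos\varphi},\ 1-\frac{2\varphi}{\pi q^2}\right\}.
$$

For $f=1$ and $\kappa<y<1$, choose $\varphi=\pi q^2(1-y)/2$, so that $\theta=y^{\cos\varphi}$. The optimal base over all gates then lies between

$$
\frac{q^2-1}{qy}\;y^{1-\cos\varphi}
\qquad\text{and}\qquad
\frac{q^2-1}{qy}. \tag{5}
$$

At fixed $q$, the ratio of these values is $1-O((1-\lambda)^3)$. For qubits with $\lambda=0.99$, the optimal base lies between $1.5302$ and $1.5305$.

The proof, in Appendix F, cuts the circuit into $k$ stages, one for each site. Either an operator enters a stage through a noisy gate, or the stage leaves weight at least $q^{-2}$ on the identity at its site. Analytic continuation in the noise strength combines these two losses.

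**Summary and Discussion.** Under two-qudit depolarizing gate noise, local, Bell and GHZ measurements exhaust what ancilla-free Clifford circuits can do for Pauli operators of known support. GHZ measurements are also optimal under weak single-site gate noise. They improve exponentially on brickwork twirling, and the depth they require is unbounded.

Several cases remain open. We have not proved exact optimality for non-Clifford gates. Theorem 3 is also restricted to circuits on the support, and for single-site noise it does not match Eq. (4) at first order. For $f<1$ and $x^2y<\kappa$, the two rates in Theorem 1 can differ.

Pauli noise on idle qudits preserves the sample lower bound of Theorem 1, since it only reduces the weight of each path. It does, however, penalize the GHZ circuit. Clean ancillas allow error correction and lie outside our model. Finally, we make no claim about Rényi entropies or operators of arbitrary unknown support.

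# Appendix

## A. Pauli paths

We use the standard Pauli path expansion; see, for example, Refs. [3,11].

Single-qudit unitaries commute with $\mathcal E$, so we absorb them into adjacent two-qudit gates. The two-qudit gates cut each world line into *wires*: an input wire, possibly some internal wires, and a readout wire. For a qudit that meets no such gate, the input and readout wires coincide.

Let $C$ be a Clifford circuit. An untouched qudit multiplies $K(C)$ by $q-1$ if it lies in $A$, and by $1$ otherwise. We set these qudits aside for now.

For $z\in\mathbb F_q^n$, propagate $Z^z=\bigotimes_iZ_i^{z_i}$ backward from the readout. Each wire receives a label in $\mathbb F_q^2$, namely its exponents of $X$ and $Z$, which depends linearly on $z$. Conversely, any labeling that obeys the linear relation at each gate and has powers of $Z$ on the readout wires comes from a unique $z$. We call this labeling the *path* $z$, and write $P_z$ for the Pauli operator on its input wires. The operators $P_z$ are distinct and commute.

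A wire is *occupied* if its label is nonzero. A gate is *active* if one of its wires is occupied. Since its linear relation is invertible, an active gate has an occupied wire on each side.

Let $\nu(z)$ count the active gates, $e(z)$ the occupied internal wires, and $|z|$ the nonzero entries of $z$. Up to a phase, $\Lambda^\dagger(Z^z)=\sqrt{w(z)}\,P_z$, where

$$
w(z)=y^{\nu(z)}x^{e(z)+|z|}.
$$

Expanding $|o\rangle\langle o|=q^{-n}\sum_z\omega^{-z\cdot o}Z^z$, with $\omega=e^{2\pi i/q}$, gives

$$
K(C)=\sum_{z:\ \operatorname{supp}P_z=A}w(z). \tag{A1}
$$

Equation (A1) also holds with untouched qudits present, if their digits are omitted from $|z|$.

## B. Sample complexity

**Lower bound in Proposition 1.** Fix a complete outcome $o$ of one measurement. Even with early readout, the gates leading to $o$ form a fixed circuit. Hence $\operatorname{Tr}M_o=1$ by unitality, and $\sum_P|\operatorname{Tr}(M_oP)|^2\le K$.

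For $q=2$, choose the phases so that each $P$ is Hermitian. Let

$$
H_P=\tfrac12(P+P^\dagger),\qquad \rho_0=q^{-n}\mathbb 1,\qquad \rho_P=q^{-n}(\mathbb 1+6\epsilon H_P).
$$

The expectation of $P$ is $0$ in $\rho_0$ and at least $3\epsilon$ in $\rho_P$. A successful learner therefore distinguishes these states with probability at least $2/3$. The two distributions of its record have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

In one round the outcome probabilities are $q^{-n}$ and $q^{-n}(1+6\epsilon h_o)$, where $h_o=\operatorname{Tr}(M_oH_P)$, $|h_o|\le1$ and $\sum_oh_o=0$. Since $-\ln(1+v)\le-v+v^2$ for $v\ge-1/2$, the relative entropy of the first distribution with respect to the second is at most

$$
36\epsilon^2q^{-n}\sum_o|\operatorname{Tr}(M_oP)|^2. \tag{B1}
$$

Sum over rounds by the chain rule. The history is distributed as under $\rho_0$, which does not depend on $P$. Averaging over $P$ gives

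$$
\frac29\le\frac{36\epsilon^2NK}{(q^2-1)^k},
$$

as claimed.

Only the average of Eq. (B1) over the random circuit enters this argument. That expression has degree two in each gate and degree two in its conjugate. Independent 2-design gates can therefore be replaced by uniformly random Clifford gates, which form a 2-design for prime $q$.

**Upper bound in Proposition 1.** Put $\beta=K(C)/(q^2-1)^k$. A random product $V$ of single-qudit Clifford gates sends $P$ to a uniform element of $\mathcal P_A$, up to a phase.

If $VPV^\dagger$ is proportional to some $P_z$, there is a known phase $\chi$ such that $\chi\omega^{z\cdot o}$ has mean $\sqrt{w(z)}\operatorname{Tr}(\rho P)$. In that case output $\beta^{-1}\sqrt{w(z)}\,\chi\omega^{z\cdot o}$, and otherwise output zero.

By Eq. (A1), this estimator has mean $\operatorname{Tr}(\rho P)$ and second moment $1/\beta$. Chebyshev's inequality completes the proof. ∎

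## C. Local, Bell and GHZ circuits

Measuring each qudit separately gives $K=(q-1)^k$.

For a GHZ measurement on $m\ge2$ qudits, start with all of them as *carriers*. A *merge* applies $U|s,t\rangle=|s-t,t\rangle$ to two carriers. The first is then retired and read out in the $Z$ basis, while the second remains a carrier. After $m-1$ merges, in any tree pattern, read out the last carrier in the $X$ basis. The circuit has $m-1$ gates and $m-2$ internal wires.

We have

$$
U^\dagger(\mathbb 1\otimes X)U=X\otimes X,\qquad
U^\dagger(Z\otimes\mathbb 1)U=Z\otimes Z^{-1},\qquad
U^\dagger(\mathbb 1\otimes Z)U=\mathbb 1\otimes Z.
$$

If the digit of the last carrier is nonzero, every internal and input wire therefore has a nonzero $X$ exponent. Summing over these paths gives

$$
K\ge y^{m-1}x^{m-2}\cdot(q-1)x\cdot u^{m-1}=(q-1)(xyu)^{m-1}. \tag{C1}
$$

For $m=2$ this is a Bell measurement. The remaining nonzero paths end in $Z^c\otimes Z^{-c}$ and also have full support, so $K=y(u^2-1)$.

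The quantity $K$ is multiplicative over blocks. Use local measurements, or one GHZ block, or Bell pairs with at most one qudit left over. The best of these has $K\ge(q-1)g_-^{k-1}$. Since $g_-\le q$, this is at least $g_-^k/2$, which proves the lower bound on $\sup_CK(C)$ in Theorem 1.

## D. Bound for all Clifford circuits

Since $q-1\le g_+$, we may assume that every qudit meets a two-qudit gate. Let

$$
S=\{z:\operatorname{supp}P_z\subseteq A\},\qquad \mu(z)=x^{|z|}.
$$

For a set of paths, $\mu$ denotes the sum of these weights.

The labels of the operators $P_z$ with $z\in S$ form an isotropic subspace of $\mathbb F_q^{2k}$, so $\dim S\le k$. Choose $\dim S$ coordinates of $z$ onto which $S$ projects bijectively. Dropping the factors of $x\le1$ from the other coordinates gives

$$
\mu(S)\le u^k. \tag{D1}
$$

**Lemma 1.** *For every subspace $S'\subseteq S$ and every input wire $a$,*

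$$
\mu\{z\in S':a\text{ is occupied}\}\le\kappa\,\mu(S').
$$

*Proof.* Choose a random set $J$ of coordinates, including each independently with probability $1-x$. Then $\mu(z)$ is the probability that $z$ vanishes on $J$.

For fixed $J$, the elements of $S'$ that vanish on $J$ form a subspace. The label of $a$ is a linear map from this subspace to $\mathbb F_q^2$, so it is nonzero on at most a fraction $\kappa$ of the elements. Average the resulting inequality between counts over $J$. ∎

A *cluster* of a path is a connected component of the graph whose vertices are the active gates and whose edges are the occupied internal wires. For $B\subseteq A$, let $r_B(z)$ count the clusters that have an occupied input wire in $B$. For a set $\Gamma$ of gates, let $S_\Gamma\subseteq S$ be the subspace of paths in which every gate of $\Gamma$ is inactive.

The next lemma is the central step. Its proof reveals one cluster at a time, as in exploration arguments from percolation theory.

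**Lemma 2.** *For every $\Gamma$ and every $B\subseteq A$,*

$$
\sum_{\substack{z\in S_\Gamma\\ B\subseteq\operatorname{supp}P_z}}\mu(z)\,\kappa^{-r_B(z)}\le\mu(S_\Gamma).
$$

*Proof.* We induct on $|B|$, for all $\Gamma$ at once. For empty $B$ there is equality.

Otherwise fix $a\in B$. Given $z\in S_\Gamma$ that occupies $a$, let $\gamma$ be the cluster attached to $a$. Let $c$ agree with $z$ on all wires of gates in $\gamma$ and vanish elsewhere. Every wire between $\gamma$ and another gate is unoccupied. Hence $c$ is itself a path in $S_\Gamma$, and $z-c\in S_{\Gamma\cup\gamma}$.

Conversely, every $z'\in S_{\Gamma\cup\gamma}$ vanishes on all wires of $\gamma$. Applying the same construction to $c+z'$ therefore returns the same $\gamma$ and $c$. It follows that the paths in $S_\Gamma$ that occupy $a$ are partitioned into classes $c+S_{\Gamma\cup\gamma}$.

Within one class, put $B'=B\setminus\operatorname{supp}P_c$, which does not contain $a$. The path $c+z'$ occupies all of $B$ exactly when $z'$ occupies all of $B'$. Moreover,

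$$
\mu(c+z')=\mu(c)\mu(z'),\qquad r_B(c+z')=1+r_{B'}(z').
$$

By induction, the sum in the lemma is at most

$$
\kappa^{-1}\sum_{\text{classes}}\mu(c)\,\mu(S_{\Gamma\cup\gamma})
=\kappa^{-1}\mu\{z\in S_\Gamma:a\text{ is occupied}\}.
$$

Lemma 1 bounds this by $\mu(S_\Gamma)$. ∎

**Proof of Theorem 1.** Consider a cluster with $\nu$ gates, $e$ occupied internal wires and $m\ge1$ occupied input wires. Connectedness gives $e\ge\nu-1$. Each of the $m+e$ wires enters one of its gates, so $m+e\le2\nu$. Thus $\nu\ge\max(m,2)-1$, and

$$
y^\nu x^e\le y(xy)^{\nu-1}\le y(xy)^{\max(m,2)-2}. \tag{D2}
$$

Put $\tau=\max\{xy,\sqrt{\kappa y}\}\le1$. The right side of Eq. (D2) is at most $\kappa^{-1}\tau^{\max(m,2)}\le\kappa^{-1}\tau^m$.

Every cluster is a nonzero path, so it has $m\ge1$. If $P_z$ has support $A$, the values of $m$ sum to $k$. Multiplying over clusters gives

$$
w(z)\le\tau^k\mu(z)\kappa^{-r_A(z)}.
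$$

Now use Eq. (A1), Lemma 2 with $\Gamma=\varnothing$ and $B=A$, and Eq. (D1). They give $K(C)\le(\tau u)^k\le g_+^k$.

If $f=1$, then $u=q$ and $\kappa u^2=u^2-1$, so $g_-=g_+$. If $x^2y\ge\kappa$, then $u\ge qx$ gives

$$
xyu\ge u\sqrt{\kappa y}\ge\frac{\kappa u}{x}\ge\kappa q>q-1. \tag{D3}
$$

Also $u^2-1\le\kappa u^2$, because $u\le q$. Both rates therefore equal $xyu$. Proposition 1 converts these bounds into the stated sample complexity. ∎

## E. Circuits of bounded depth

We use Finner's inequality [12] in the following form. Suppose that events $E_1,\dots,E_k$ are determined by independent random variables, and that each variable is involved in at most $\ell$ of the events. Then $\Pr(\bigcap_aE_a)\le\prod_a\Pr(E_a)^{1/\ell}$.

**Proof of Theorem 2.** Since $\ell\ge2$, the claimed bound per site is at least $u\sqrt{\kappa y}$. This exceeds $q-1$ by Eq. (D3), so we may again discard untouched qudits.

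Now $S=\mathbb F_q^k$, and $\mu/u^k$ is a product probability measure. Let $F$ be the event that all input wires are occupied. In depth $t$, each digit of $z$ influences at most $\ell$ input wires. Lemma 1 and Finner's inequality give

$$
\Pr(F)\le\kappa^{k/\ell}.
$$

Lemma 2 gives $\mathbb E[\mathbf 1_F\kappa^{-r_A}]\le1$.

Write $x^2y=\kappa^\alpha$ with $0\le\alpha<1$. By Eq. (D2), a cluster with $m$ occupied inputs has $y^\nu x^e\le y(xy)^{m-2}=(xy)^m\kappa^{-\alpha}$. Hölder's inequality then yields

$$
\frac{K(C)}{g^k}\le\mathbb E[\mathbf 1_F\kappa^{-\alpha r_A}]
\le\mathbb E[\mathbf 1_F\kappa^{-r_A}]^{\alpha}\Pr(F)^{1-\alpha}
\le\left(\frac{\kappa}{x^2y}\right)^{k/\ell}.
$$

For the converse, apply Eq. (C1) to $k/\ell$ blocks of size $\ell$. A balanced tree merges $2^t$ qudits in depth $t$. On a chain, merging inward from both ends handles $2t$ qudits in depth $t$. ∎

## F. Arbitrary gates

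Here $\|X\|$ is the Hilbert–Schmidt norm of an operator, and maps on operators carry the induced norm. This induced norm is unchanged by tensoring with an identity map.

For a set $B$ of wires, let $W_B$ multiply each Pauli string by its weight on $B$. Let $\Pi_j$ project onto the strings that are non-identity on input wire $j$. Since $n=k$,

$$
K(C)=q^k\max_o\|\Pi_1\cdots\Pi_kM_o\|^2. \tag{F1}
$$

**Stages.** Fix $o$. Regard $M_o$ as the result of running the adjoint circuit, which starts from $|o\rangle\langle o|$ on the readout wires and ends on the input wires. In this section, "entering", "leaving" and "reachable" refer to that direction.

Give each wire and each gate an *index*: the smallest $j$ such that input wire $j$ is reachable from it. Input wire $j$ itself has index $j$. Both wires entering a gate share its index, as does at least one wire leaving it. If the other leaving wire has a larger index, call it a *crossing wire*.

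Stage $j$ consists of the gates of index $j$. Indices never decrease along the circuit, so the stages can be run in the order $1,\dots,k$.

Let $B_j$ be the set of crossing wires of index $j$, and let $E_j$ be the set of crossing wires leaving gates of stage $j$. The stage defines a map $T_j$ from operators on $B_j$ to operators on $\{j\}\cup E_j$. This map first adjoins the pure states on the readout wires of index $j$, and then applies its noisy gates. A stage may contain no gates. If $B_j$ is empty, its operator space is $\mathbb C$.

For an operator $X$ on a space of dimension $D$, write $X_0=\operatorname{Tr}(X)\mathbb 1/D$ for its identity component.

**Lemma 3.** *Let $T$ be a convex combination of maps $X\mapsto VXV^\dagger$, where each $V:\mathbb C^D\to\mathbb C^q\otimes\mathcal H$ is an isometry. Let $\Pi$ project onto the operators with zero partial trace over $\mathbb C^q$. Then*

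$$
\|\Pi TX\|^2\le\|X\|^2-q^{-2}\|X_0\|^2.
$$

*Proof.* By convexity it suffices to treat one isometry. Let $Y$ be the partial trace of $VXV^\dagger$ over $\mathbb C^q$. It has rank at most $qD$ and trace $\operatorname{Tr}X$, so $\|Y\|^2\ge|\operatorname{Tr}X|^2/(qD)$.

The component removed by $\Pi$ is $(\mathbb 1/q)\otimes Y$. Its squared norm is $\|Y\|^2/q\ge q^{-2}\|X_0\|^2$. Finally, $\|VXV^\dagger\|=\|X\|$. ∎

We also need the two-constants theorem [13]. Let $G$ be an analytic function on $\operatorname{Re}\zeta>0$ with values in a finite-dimensional Hilbert space. Suppose that $\|G\|\le a$ everywhere, and that $G$ extends continuously to an open interval of the imaginary axis, on which $\|G\|\le a'\le a$. Then

$$
\|G(\zeta)\|\le a^{1-h}(a')^h,
$$

where $\pi h$ is the angle that the interval subtends at $\zeta$.

**Lemma 4.** *With $\theta$ as in Theorem 3, every stage satisfies*

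$$
\big\|\Pi_j\,\theta^{-W_{E_j}/2}\,T_j\,\theta^{W_{B_j}/2}\big\|^2\le\theta.
$$

*Proof.* Drop the index $j$ and put $\xi=xy$. The map $\mathcal E$ is self-adjoint with positive eigenvalues. For complex $s$, let $T(s)$ be the stage with each $\mathcal E$ replaced by $\mathcal E^s$. For real $s\ge0$, the map $\mathcal E^s$ is the channel (1) with parameters $\lambda^s$ and $f^s$. It is then a mixture of unitaries, and Lemma 3 applies to $T(s)$.

For $\operatorname{Re}\zeta>0$, use the principal square root to define

$$
s(\zeta)=\sqrt{\zeta^2+\sin^2\varphi},\qquad
G(\zeta)=\Pi\,\xi^{-\zeta W_E/2}\,T(s(\zeta))X.
$$

These functions are analytic. They satisfy $\operatorname{Re}s\ge\operatorname{Re}\zeta$, because

$$
2(\operatorname{Re}s)^2
=|\zeta^2+\sin^2\varphi|+\sin^2\varphi+\operatorname{Re}(\zeta^2)
\ge|\zeta|^2+\operatorname{Re}(\zeta^2)
=2(\operatorname{Re}\zeta)^2.
$$

We first bound $G$ throughout the half-plane. A wire $c\in E$ is not touched again within the stage. Its factor $\xi^{-\zeta W_c/2}$ can therefore be moved next to the gate that it leaves, and each gate receives at most one such factor.

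The combination of this factor, the unitary conjugation and $\mathcal E^s$ fixes the two-qudit identity and preserves its orthogonal complement. On that complement the eigenvalues of $\mathcal E$ are at most $\sqrt\xi$. The combination thus has norm at most $\xi^{(\operatorname{Re}s-\operatorname{Re}\zeta)/2}\le1$ there. Gates without such a factor are also contractions, and adjoining a pure state preserves the norm. Hence $\|G(\zeta)\|\le\|X\|$.

Next take $\zeta=iv$ with $|v|<\sin\varphi$. The function $G$ extends continuously to these points. There $s$ is real and positive, while $\xi^{-\zeta W_E/2}$ is unitary and commutes with $\Pi$. Lemma 3 gives

$$
\|G(iv)\|^2\le\|X\|^2-q^{-2}\|X_0\|^2.
$$

At $\zeta=\cos\varphi$ we have $s=1$, and this interval subtends the angle $2\varphi$. The two-constants theorem and the weighted arithmetic–geometric mean inequality give

$$
\big\|\Pi\,\xi^{-(\cos\varphi)W_E/2}\,TX\big\|^2
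\le\|X\|^2-\frac{2\varphi}{\pi q^2}\|X_0\|^2.
$$

Since $\theta\ge\xi^{\cos\varphi}$, the left side is at least $\|\Pi\,\theta^{-W_E/2}TX\|^2$. Since $1\ge\theta\ge1-2\varphi/(\pi q^2)$, the right side is at most

$$
\theta\|X_0\|^2+\|X-X_0\|^2\le\theta\,\|\theta^{-W_B/2}X\|^2.
$$

This holds for every $X$, which proves the lemma. ∎

**Proof of Theorem 3.** Compose the $k$ maps of Lemma 4 in order, each acting as the identity on all other wires. Every crossing wire leaves one stage and enters one later stage, so its two weight factors cancel. Each $\Pi_j$ commutes with all later stages.

The composition therefore sends the scalar $1$ to $\Pi_1\cdots\Pi_kM_o$, and its squared norm is at most $\theta^k$. Equation (F1) gives $K(C)\le(q\theta)^k$. ∎
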